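\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\def\mcA{\mathcal{A}}

\title{Maximizing social welfare among EF1 allocations with any fixed number of types of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how well the maximum utilitarian social welfare of an EF1 allocation can be approximated when arbitrarily many agents share a fixed number $k$ of additive utility functions.
For unnormalized functions we show that, unless P $=$ NP, the best ratio achievable in polynomial time is $\gamma^{k+o(k)}$.
Here $\gamma$ is an absolute constant defined by an extremal packing problem; we prove $1.3 < \gamma \le 1.5$ but do not find its exact value.
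More precisely, for every $\epsilon \in (0,1)$ we give an $O((\gamma+\epsilon)^k)$-approximation algorithm for every fixed $k$,
and we prove that the ratio $(\gamma-\epsilon)^k$ is NP-hard to achieve for every sufficiently large fixed $k$.
For $k \ge 3$, the previous best ratio was the number of agents, and the previous lower bound was $\Omega(\sqrt{k})$.
The same constant governs the egalitarian welfare and the $p$-mean welfare for every fixed nonzero $p \le 1$.
For normalized functions the utilitarian ratio $k$ is easy to achieve, and we prove a lower bound of $k - O(\log k)$.
\end{abstract}

\section{Introduction}
We consider dividing indivisible items among many agents of few types, so that the division is envy-free up to one item and the social welfare is as large as possible.
We show that the approximability of this problem is bounded in terms of the number of types alone, and we determine its exponential rate of growth.

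There are $n$ agents $a_1, \ldots, a_n$ and a set $M$ of $m$ items.
Agent $a_i$ has a {\em type} $t(i) \in \{1, \ldots, k\}$.
The $n_t$ agents of type $t$ share an additive {\em utility function} $u_t$ with non-negative rational values.
An instance is {\em normalized} if $u_t(M) = 1$ for all $t$; in the {\em unnormalized} problem there is no such restriction.
An {\em allocation} $\mcA = (A_1, \ldots, A_n)$ gives pairwise disjoint bundles to the agents.
It is {\em complete} if no item is left over, and {\em partial} otherwise.
Its {\em utilitarian social welfare} is $\sum_i u_{t(i)}(A_i)$.

For a non-negative additive function $f$, we write
\[
f^-(S) = f(S) - \max_{g \in S} f(g) = \min_{g \in S} f(S \setminus g), \qquad f^-(\emptyset) = 0.
\]
This quantity is non-decreasing both in $S$ and in $f$.
Agent $a_i$ {\em strongly envies} a bundle $S$ if $u_{t(i)}(A_i) < u_{t(i)}^-(S)$.
An allocation is {\em envy-free up to one item} (EF1)~\cite{LMM04,B11} if none of its bundles is strongly envied.
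The problem USW-EF1 asks for an EF1 allocation of maximum utilitarian social welfare, and $OPT$ denotes this maximum.
An $\alpha$-approximation algorithm runs in polynomial time and returns an EF1 allocation of welfare $SOL \ge OPT/\alpha$.
Throughout, $k$ is fixed, while $n$ and $m$ are part of the input.

We use two facts repeatedly.
First, multiplying a utility function by a positive number does not change which allocations are EF1.
Second, for monotone utility functions, the {\em envy-cycle elimination} (ECE) algorithm~\cite{LMM04} turns a partial EF1 allocation into a complete one in polynomial time, without lowering the utility of any agent.

\subsection{Related work}
For unnormalized functions, Barman et al.~\cite{BGJ19} proved that USW-EF1 is NP-hard to approximate within $m^{1-\epsilon}$ when the number of types is unrestricted.
Bu et al.~\cite{BLL25} gave an $n$-approximation algorithm, an FPTAS for two agents, and a lower bound of $\lfloor (1+\sqrt{4n-3})/2 \rfloor$ for every fixed $n \ge 3$.
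For normalized functions, Barman et al.~\cite{BBS20} gave an $O(\sqrt{n})$-approximation algorithm.
The normalized lower bounds in \cite{BLL25} include $n^{1/7}/10$ for large fixed $n$, and $n^{1/3-\epsilon}$ when $n$ is part of the input.
For fixed $n$, the problem can be solved exactly in pseudo-polynomial time~\cite{AHM23}.
Since $n$ agents have at most $n$ types, these results give lower bounds that are small powers of $k$, the largest being $\Omega(\sqrt{k})$.

Our starting point is the work of Ma et al.~\cite{MCC25} on two types.
They obtained the ratio $2$ for any number of agents with normalized functions.
For three agents, they obtained the ratios $\frac 53$ and $2$ for normalized and unnormalized functions, respectively.
They proposed the case of two types as a route to the general problem.
Their overview describes the bound $\lfloor (1+\sqrt{4n-3})/2 \rfloor$ of \cite{BLL25} as using only three utility functions.
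By our Theorem~\ref{thm:alg}, this description can hold only for bounded $n$, unless P $=$ NP.

Few types of agents have also been studied for welfare maximization without a fairness constraint~\cite{NE26},
for EF1 combined with Pareto optimality~\cite{KM26}, and for relaxations of envy-freeness up to any item~\cite{PMN25}.

\subsection{Our contribution and organization of the paper}
In Section~2, we define a constant $\gamma$ through a packing problem that involves no agents, and we prove $1.3 < \gamma \le 1.5$.

In Section~3, we present an $O((\gamma+\epsilon)^k)$-approximation algorithm for unnormalized functions and every fixed $k$ (Theorem~\ref{thm:alg}).
The ratio does not depend on the number of agents.
Such a ratio cannot be proved against the unconstrained maximum welfare, even for two types.
Indeed, if one agent values each of $n$ items at $1$ and the other agents value each of them at a tiny positive amount, then EF1 allows the first agent only one item.

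In Section~4, we prove that the ratio $(\gamma-\epsilon)^k$ is NP-hard to achieve for every sufficiently large fixed $k$, even with polynomially bounded values (Theorem~\ref{thm:hard}).
Thus the base of the exponential in our algorithm is the best possible, unless P $=$ NP.

Section~5 contains three further results.
For normalized functions, the best ratio lies between $k - O(\log k)$ and $k$, unless P $=$ NP (Theorem~\ref{thm:norm}).
For unnormalized functions, the constant $\gamma$ also governs the $p$-mean welfare for every fixed nonzero $p \le 1$ (Theorem~\ref{thm:pmean}).
Finally, additivity is needed: with three types, one of which is budget-additive, every constant ratio is NP-hard to achieve (Theorem~\ref{thm:budget}).
Section~6 lists some open questions.

One observation underlies both the algorithm and the lower bound.
When the utility of a type drops, the bundles of the other types may have to shrink to avoid its envy.
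If that type has few agents, we can instead compensate them with spare bundles.
If it has many agents, there may be too few items to do so.
Losses therefore propagate from the more numerous types to the less numerous ones, and $\gamma$ is the fastest rate at which they can grow.

We borrow several tools.
Giving away a minimal envied subset is an idea of Chaudhury et al.~\cite{CKMS21}.
Restricting the subsets to intervals, to obtain polynomial time, follows \cite{BBS20,BS24}.
Reductions in which one dominant agent is held back by the envy of the others appear in \cite{BGJ19,BLL25}.
What we add is the ordering of the types by their numbers of agents, and a cascade in which the hardness gap is multiplied at every type.

\section{The constant $\gamma$}
In the next definition, $w$ stands for the utility function of one type, and $b_1, \ldots, b_d$ stand for those of $d$ types whose envy must be avoided.
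Each $b_i$ is scaled so that the poorest agent of its type has utility $1$.

\begin{definition}
\label{def:system}
A {\em system} is a finite set $B$ of items with a {\em weight} $w$ and $d \ge 0$ {\em sizes} $b_1, \ldots, b_d$, all of them additive, non-negative and rational.
A subset $S \subseteq B$ is {\em admissible} if $b_i^-(S) \le 1$ for all $i$.
The system is {\em blocked} if every admissible subset has weight at most $1$.

For {\em loads} $r_1, \ldots, r_d \ge 0$, let $\phi(r_1, \ldots, r_d)$ be the supremum of $w(B)$ over all blocked systems with $b_i(B) \le r_i$ for all $i$.
\end{definition}

Subsets of admissible sets are admissible, and a blocked system stays blocked when items are deleted.
The function $\phi$ does not decrease when a load is increased or a further load is appended.

\begin{definition}
\label{def:gamma}
A real number $x > 1$ is {\em sustainable} if there is an integer $d \ge 1$ such that
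\[
\phi(\lambda x^{-1}, \lambda x^{-2}, \ldots, \lambda x^{-d}) > \lambda
\]
for arbitrarily large $\lambda$.
We define $\gamma$ to be the supremum of the sustainable numbers.
\end{definition}

By monotonicity, if $x$ is sustainable then so is every number in $(1, x)$.

\begin{lemma}
\label{lem:phi}
The function $\phi$ has the following properties.
\begin{enumerate}
\parskip=0pt
\item $\phi(r_1, \ldots, r_d, r_{d+1}) \le \phi(r_1, \ldots, r_d) + r_{d+1}$.
\item Let $q$ be a positive integer. If the loads can be split into two groups, each of sum at most $q$, then $\phi(r_1, \ldots, r_d) \le q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first property, take a blocked system $B$ with $d+1$ sizes, and let $B' = \{g \in B : b_{d+1}(g) \le w(g)\}$.
Since $w(B \setminus B') \le r_{d+1}$, it suffices to show that $B'$ is blocked with respect to the first $d$ sizes.
Suppose not, and let $S \subseteq B'$ be a minimal set that is admissible for these sizes and has $w(S) > 1$.
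By minimality, $b_{d+1}^-(S) \le w^-(S) \le 1$.
Hence $S$ is admissible for all $d+1$ sizes, a contradiction.

For the second property, take a blocked system $B$, and let $f_1$ and $f_2$ be the sums of the sizes in the two groups.
We use a standard colouring argument; see \cite{KSV20} for a version with two colours.
For $j = 1, 2$, sort $B$ by non-increasing $f_j$ and cut the list into runs of $q$ consecutive items, the last run possibly being shorter.
Regard each item as an edge between its two runs.
This gives a bipartite multigraph of maximum degree at most $q$.
By K\"onig's edge colouring theorem, $B$ splits into $q$ classes, each with at most one item from every run.

The $f_j$-value of an item outside the first run is at most the average $f_j$-value of the preceding run.
So the items of a class $S$ outside the first run have total $f_j$-value at most $f_j(B)/q \le 1$, which gives $f_j^-(S) \le 1$.
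Therefore every class is admissible, and $w(B) \le q$.
\end{proof}

\begin{lemma}
\label{lem:gamma}
$1.3 < \gamma \le 1.5$.
\end{lemma}
\begin{proof}
For the upper bound, fix $d$ and place the numbers $(2/3)^i$, for $i = 1, \ldots, d$ in turn, into the lighter of two groups.
Before step $i$ the total is $2 - 3(2/3)^i$, so the receiving group has sum at most $1 - \frac 12 (2/3)^i$ after the step.
By Lemma~\ref{lem:phi}(2),
\[
\phi\big(\lambda (2/3), \ldots, \lambda (2/3)^d\big) \le \big\lceil \lambda \big(1 - \tfrac 12 (2/3)^d\big) \big\rceil \le \lambda
\]
for all large $\lambda$. Hence $1.5$ is not sustainable.

For the lower bound, consider the following six pairwise intersecting sets, whose shares sum to $1$:
\begin{center}
\begin{tabular}{r|cccccc}
set & $\{1,2\}$ & $\{1,3\}$ & $\{1,4\}$ & $\{1,5,6\}$ & $\{2,3,4,5\}$ & $\{2,3,4,6\}$\\
\hline
share & $0.35$ & $0.21$ & $0.10$ & $0.10$ & $0.15$ & $0.09$
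\end{tabular}
\end{center}
Let $\beta_i$ be the total share of the sets containing $i$.
Then $(\beta_1, \ldots, \beta_6) = (0.76, 0.59, 0.45, 0.34, 0.25, 0.19)$, and $\beta_i < 1.3^{-i}$ for every $i$.
Choose $x > 1.3$ and a rational $\eta > 0$ with $(1+\eta)^2 \beta_i \le x^{-i}$ for every $i$.

For a multiple $N$ of $100$, take $N$ items of weight $1$ and label them by the six sets in proportion to the shares.
Let $b_i(g) = 1+\eta$ if the label of $g$ contains $i$, and $b_i(g) = 0$ otherwise.
Any two labels intersect, so an admissible set has at most one item and the system is blocked.
For $\lambda = N/(1+\eta)$ we have $w(B) > \lambda$ and $b_i(B) = (1+\eta)^2 \beta_i \lambda \le \lambda x^{-i}$.
Thus $x$ is sustainable.
\end{proof}

The next two lemmas describe what happens above and below $\gamma$.
The first is used by the algorithm, and the second by the reduction.

\begin{lemma}
\label{lem:above}
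For every $y > \gamma$, there are $\theta < 1$ and $\lambda_0$ such that
$\phi(\lambda y^{-1}, \ldots, \lambda y^{-j}) \le \theta \lambda$ for all $j \ge 0$ and all $\lambda \ge \lambda_0$.
\end{lemma}
\begin{proof}
Choose $x \in (\gamma, y)$, and then $d \ge 1$ such that $\theta = x/y + \sum_{i > d} y^{-i} < 1$.
Put $\mu = \lambda x / y$, so that $\lambda y^{-i} \le \mu x^{-i}$ for all $i \ge 1$.
Since $x$ is not sustainable, there is $\lambda_0$ such that $\phi(\lambda y^{-1}, \ldots, \lambda y^{-d}) \le \mu$ for all $\lambda \ge \lambda_0$.
This proves the lemma for $j \le d$.
For $j > d$, apply Lemma~\ref{lem:phi}(1) to each of the remaining loads.
\end{proof}

\begin{lemma}
\label{lem:below}
For every $z \in (1, \gamma)$, there are an integer $d \ge 1$ and a number $r_0 \ge 4$ with the following property.
For every real $r \ge r_0$ and every integer $N \ge 1$, some blocked system with $d$ sizes can be partitioned into $N$ {\em blocks} such that every block $S$ satisfies
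\[
w^-(S) < r \le w(S) \quad \mbox{and} \quad b_i(S) \le r z^{-i} \ \mbox{ for } i = 1, \ldots, d.
\]
\end{lemma}
\begin{proof}
Choose a sustainable $x > z$, with $d$ as in Definition~\ref{def:gamma}.
Let $\rho = \sqrt{x/z}$, $\kappa = (1 - 1/\rho)^{-2}$ and $r_0 = 2\kappa(1 + 2dz^d)$.
Given $r$ and $N$, take a blocked system with $w(B) > \lambda$ and $b_i(B) \le \lambda x^{-i}$, where $\lambda$ is so large that $J = \lfloor \lambda/(\rho r) \rfloor \ge 2N$.

Singletons are admissible, so every item has weight at most $1$.
We may also lower to $2$ every size that exceeds $2$.
This does not affect admissibility: a set with two items of $b_i$-size above $1$ remains inadmissible, and for any other set $b_i^-$ is unchanged.

Place the items independently into $J$ disjoint sets.
An item goes to each set with probability $\rho r/\lambda$, and is discarded with the remaining probability.
Let $S$ be one of the sets.
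Its weight has mean $\mu \ge \rho r$ and variance at most $\mu$.
By Chebyshev's inequality,
\[
\Pr[w(S) < r] \le \mu/(\mu - r)^2 \le \kappa/r.
\]
The size $b_i(S)$ has mean at most $\rho r x^{-i} \le r z^{-i}/\rho$ and variance at most $2 r z^{-i}$.
Hence $\Pr[b_i(S) > r z^{-i}] \le 2\kappa z^i/r$.

Since $r \ge r_0$, with probability at least $\frac 12$ none of these events occurs.
So in some outcome at least $N$ of the sets avoid all of them.
Shrink each of $N$ such sets to a minimal subset of weight at least $r$, and delete all other items.
\end{proof}

\section{An $O((\gamma+\epsilon)^k)$-approximation for unnormalized functions}
Fix a rational $y > \gamma$, and take $\theta$ and $\lambda_0$ from Lemma~\ref{lem:above}.
Choose a rational $\delta \in (0, \frac 1{10}]$ such that
\begin{equation}
\label{eq:delta}
1 - 5\delta > \theta (1+\delta)(1+3\delta),
\end{equation}
and define
\begin{equation}
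\label{eq:R}
R_1 = \big\lceil \max\{\lambda_0,\ 2k/\delta^2\} \big\rceil, \qquad R_t = R_1 y^{t-1} \ \mbox{ for } t = 2, \ldots, k.
\end{equation}

The algorithm has three steps.
It first computes a {\em plan}, which divides items among the types and promises a utility to each agent.
It then cuts many small {\em candidate} bundles out of the items of each type.
Finally, it lets the agents compete for the candidates, so that the result is EF1 and every promise is kept up to the factor $R_k$.

\subsection{Computing a plan}
Given non-negative {\em thresholds} $\tau_1, \ldots, \tau_k$, define the additive functions $c_t$ by
\[
c_t(g) = \min\{u_t(g)/\tau_t,\ \delta\},
\]
where $0/0 = 0$ and $v/0 = \infty$ for $v > 0$.
An item $g$ is {\em large} for type $t$ if $c_t(g) = \delta$.
For every item $g$,
\begin{equation}
\label{eq:cap}
u_t(g) \ge \tau_t c_t(g), \mbox{ with equality if $g$ is not large for $t$.}
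\end{equation}
Let $\hat c_t(g)$ be $c_t(g)$ rounded up to a multiple of $\delta/m$, and extend $\hat c_t$ additively.
Then $c_t(S) \le \hat c_t(S) \le c_t(S) + \delta$ for every $S \subseteq M$.

\begin{definition}
\label{def:plan}
A {\em plan} consists of thresholds $\tau_1, \ldots, \tau_k$ and pairwise disjoint item sets $H_1, \ldots, H_k$, $P_1, \ldots, P_k$ that satisfy the conditions below.
Here $\ell_t = n_t - |H_t|$ if $\tau_t > 0$, and $\ell_t = 0$ otherwise.
\begin{enumerate}
\parskip=0pt
\item Each $H_t$ consists of at most $n_t$ items, all large for $t$.
\item $\hat c_t(P_t) \ge \ell_t$ for all $t$.
\item $\hat c_s(P_t) \le (1+3\delta)\ell_t$ for all $s$ and $t$.
\end{enumerate}
The items of $H_t$ are matched to distinct agents of type $t$, who are called {\em heavy}.
If $\tau_t > 0$, the other $\ell_t$ agents of type $t$ are called {\em light}.
The {\em promise} to a heavy agent is its utility for its matched item, and the promise to any other agent of type $t$ is $\tau_t$.
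\end{definition}

\begin{lemma}
\label{lem:plan}
One can compute sets $T_1, \ldots, T_k$, each of polynomial size, with the following property.
For every EF1 allocation $\mcA^*$, there is a plan with $\tau_t \in T_t$ for all $t$ that promises each agent at least $\delta/2$ times its utility in $\mcA^*$.
Moreover, a plan whose promises sum to at least $\frac{\delta}2 OPT$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $T_t$ consist of $0$ and the numbers $(1+\delta)^j u_t(g)$, for $g \in M$ and integers $0 \le j \le \log_{1+\delta} m$.
Let $\tau^*_t$ be the least utility of an agent of type $t$ in $\mcA^*$.
It is either $0$ or lies between $u_t(g)$ and $m u_t(g)$ for some item $g$.
So there is $\tau_t \in T_t$ with $\tau_t \le \tau^*_t \le (1+\delta)\tau_t$.
By EF1, for all $s$ and $i$,
\begin{equation}
\label{eq:opt}
u_s^-(A^*_i) \le (1+\delta)\tau_s, \quad \mbox{and hence} \quad c_s(A^*_i) \le 1 + 2\delta.
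\end{equation}
This includes the case $\tau_s = 0$, in which $A^*_i$ has at most one item of positive $u_s$-value.

If the bundle of an agent of type $t$ contains an item that is large for $t$, put its most valuable item into $H_t$ and match it to that agent.
Let $P_t$ be the union of the bundles of the other agents of type $t$ if $\tau_t > 0$, and let $P_t = \emptyset$ otherwise.
Each of the $\ell_t$ bundles forming $P_t$ has $c_t$-value at least $1$ by Eq.~(\ref{eq:cap}), which gives the second condition.
The third condition is trivial if $\ell_t = 0$.
Otherwise it follows from $\hat c_s(P_t) \le (1+2\delta)\ell_t + \delta$.

By Eq.~(\ref{eq:opt}), a heavy agent matched to $g$ has utility at most $u_t(g) + (1+\delta)\tau_t \le \frac 2\delta u_t(g)$ in $\mcA^*$.
A light agent has utility at most $(1+2\delta)\tau_t$, and every remaining agent has utility $0$.
This proves the first statement.

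For the second statement, try all thresholds in $T_1 \times \cdots \times T_k$.
For fixed thresholds, call the list of all numbers $|H_t|$ and $\hat c_s(P_t)$ the {\em signature}.
There are at most $(m+1)^k (m^2+1)^{k^2}$ signatures.
We process the items one at a time by dynamic programming.
An item is discarded, or put into some $P_t$, or put into some $H_t$ for which it is large.
For each signature, we keep an assignment that maximizes $\sum_t u_t(H_t)$.
The final signature determines whether Definition~\ref{def:plan} holds, and it determines the promises to the agents that are not heavy.
We thus find a plan with the largest sum of promises for these thresholds.
\end{proof}

\subsection{Producing candidates for every type}
Fix a plan, and renumber the types so that
\begin{equation}
\label{eq:order}
\ell_1 \ge \ell_2 \ge \ldots \ge \ell_k.
\end{equation}
The {\em target} of type $t$ is $\sigma_t = \tau_t/R_t$.

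\begin{definition}
\label{def:cand}
A set $C \subseteq P_t$ is a {\em candidate} of type $t$ if
\begin{enumerate}
\parskip=0pt
\item $u_t(C) \ge \sigma_t$;
\item $u_s^-(C) \le \sigma_s$ for every $s < t$;
\item $u_s(C) \le \delta \tau_s$ for every $s$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:cand}
For every type $t$ with $\ell_t \ge 1$, one can find in polynomial time either $\ell_t$ items of $P_t$, each of $u_t$-value at least $\sigma_t$,
or $k\ell_t + 1$ pairwise disjoint candidates of type $t$.
\end{lemma}
\begin{proof}
If $\ell_t$ items of $P_t$ have $c_t(g) \ge 1/R_t$, we are done by Eq.~(\ref{eq:cap}).
Otherwise delete all such items, which lowers the $c_t$-value by at most $\delta \ell_t$.
Also delete every item with $c_s(g) > \frac k\delta c_t(g)$ for some $s$.
This lowers the $c_t$-value by at most $\sum_s \frac \delta k c_s(P_t) \le 2\delta\ell_t$.
Since $c_t(P_t) \ge \ell_t - \delta \ge (1-\delta)\ell_t$, the remaining set $Q$ has $c_t(Q) \ge (1-4\delta)\ell_t$.

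We remove candidates from $Q$ one at a time, each of $c_t$-value less than $2/R_t \le \delta^2/k$.
As long as at most $k\ell_t$ of them have been removed, we have $c_t(Q) \ge (1-5\delta)\ell_t$.
It remains to show that this inequality allows us to find another one.

Regard $Q$ as a system with weight $w = R_t c_t$ and sizes $b_i = (1+\delta) R_{t-i} c_{t-i}$ for $1 \le i < t$.
Let $\lambda = (1+\delta)(1+3\delta)\ell_t R_t \ge \lambda_0$.
By the third condition in Definition~\ref{def:plan} and Eqs.~(\ref{eq:delta}) and~(\ref{eq:R}),
\[
b_i(Q) \le \lambda y^{-i} \quad \mbox{and} \quad w(Q) \ge (1-5\delta)\ell_t R_t > \theta\lambda.
\]
By Lemma~\ref{lem:above}, the system is not blocked.
Hence it has an admissible set $S$ with $w(S) > 1$.

We compute a slightly weaker set as follows.
Try all choices of items $g_1, \ldots, g_{t-1} \in Q$, not necessarily distinct.
For each $i$, replace $b_i(g_i)$ by $0$ and round all other $b_i$-values down to multiples of $\delta/m$.
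Then find, by the usual knapsack dynamic program, a heaviest subset whose modified sizes each total at most $1$.
The program has at most $(m/\delta + 1)^{t-1}$ states per item.
When every $g_i$ maximizes $b_i$ over $S$, the set $S$ is feasible.
So we obtain a set $S'$ with $w(S') > 1$ and $b_i^-(S') \le b_i(S' \setminus g_i) \le 1+\delta$ for all $i$.
That is,
\[
c_t(S') > 1/R_t \quad \mbox{and} \quad c_s^-(S') \le 1/R_s \ \mbox{ for all } s < t.
\]

Let $C$ be a minimal subset of $S'$ with $c_t(C) \ge 1/R_t$.
By the first deletion, $c_t(C) < 2/R_t$.
By the second deletion, $c_s(C) \le \frac k\delta c_t(C) < \delta$ for every $s$.
In particular, no item of $C$ is large for any type, so $u_s = \tau_s c_s$ on $C$ for every $s$ by Eq.~(\ref{eq:cap}).
The three conditions in Definition~\ref{def:cand} follow.
\end{proof}

\subsection{Allocating the candidates}
Once the targets are met, Definition~\ref{def:cand} protects a candidate of type $t$ from the strong envy of everyone except the light agents of types $s \ge t$.
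We call these agents {\em eligible} for the candidate, and we allow them to take part of it.
By Eq.~(\ref{eq:order}), there are too few of them to use up all the candidates of type $t$.

Fix an arbitrary order of the items within each candidate.
A candidate is {\em free} if no agent holds any of its items.
The complete algorithm, called {\sc Approx}, is shown in Algorithm~\ref{Approx}.

\begin{algorithm}
\caption{{\sc Approx} for $k$ types of agents}
\label{Approx}
{\bf Input:} $n$ agents of $k$ types and a set $M$ of $m$ items.

{\bf Output:} A complete EF1 allocation.
\begin{algorithmic}[1]
\State Compute a plan by Lemma~\ref{lem:plan}, and renumber the types as in Eq.~(\ref{eq:order});
\State give every heavy agent its matched item, and every other agent the empty bundle;
\For{(each type $t$ with $\ell_t \ge 1$)}
	\If{(Lemma~\ref{lem:cand} returns $\ell_t$ items)}
		\State give one of them to each light agent of type $t$;
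	\Else
		\State store the $k\ell_t+1$ candidates that it returns;
	\EndIf
\EndFor
\While{(an agent eligible for a free candidate $C$ strictly prefers $C$ to its bundle)}
	\State find the shortest prefix $C'$ of $C$ that some agent $a_i$ eligible for $C$ strictly prefers to $A_i$;
	\State set $A_i = C'$, leaving the former bundle of $a_i$ unassigned;
\EndWhile
\State complete the allocation by the ECE algorithm, and return it.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:alloc}
The while-loop of {\sc Approx} ends after at most $nm$ iterations.
At that point the allocation is EF1, and every agent has utility at least $1/R_k$ times its promise.
\end{lemma}
\begin{proof}
Only prefixes of free candidates are assigned, so the bundles stay disjoint.
Each iteration raises the utility of one agent and leaves the other utilities unchanged.
Hence no agent receives the same prefix twice.
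The candidates have at most $m$ non-empty prefixes in total, so there are at most $nm$ iterations.

Heavy agents keep their items, and an agent that is neither heavy nor light has promise $0$.
We claim that every light agent of type $t$ ends with utility at least $\sigma_t \ge \tau_t/R_k$.
This is clear if it received an item before the loop.
Otherwise there are $k\ell_t + 1$ candidates of type $t$, and only $\sum_{s \ge t} \ell_s \le k\ell_t$ agents are eligible for them.
So one of these candidates is free at the end.
The agent does not strictly prefer it to its own bundle, and the claim follows from the first condition in Definition~\ref{def:cand}.

It remains to prove EF1.
A bundle with at most one item is never strongly envied.
Any other bundle is a prefix $C'$ of a candidate of some type $t$.
Consider an agent of type $s$.
\begin{itemize}
\parskip=0pt
\item If it is not light, then its utility is at least $\delta\tau_s \ge u_s(C')$, by the third condition in Definition~\ref{def:cand}.
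\item If it is light and $s < t$, then its utility is at least $\sigma_s \ge u_s^-(C')$, by the claim and the second condition.
\item If it is light and $s \ge t$, then it was eligible when $C'$ was assigned.
	At that time it did not strictly prefer $C'$ without its last item, and its utility has not decreased since.
\end{itemize}
In no case does the agent strongly envy $C'$.
\end{proof}

\begin{theorem}
\label{thm:alg}
For every $\epsilon > 0$ and every fixed $k$, USW-EF1 with $k$ types and any number of agents has an $O((\gamma+\epsilon)^k)$-approximation algorithm.
The hidden constant depends only on $\epsilon$.
The running time is $m^{O(k^2)}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
Run {\sc Approx} with a rational $y \in (\gamma, \gamma+\epsilon)$.
By Lemmas~\ref{lem:plan} and~\ref{lem:alloc}, it returns a complete EF1 allocation with $OPT \le \frac 2\delta R_k \cdot SOL$.
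By Eq.~(\ref{eq:R}), $\frac 2\delta R_k = O(k y^k) = O((\gamma+\epsilon)^k)$.
The time bound follows from the proofs of Lemmas~\ref{lem:plan}--\ref{lem:alloc}.
\end{proof}

\section{A matching lower bound for unnormalized functions}
The reduction first creates a tiny loss of utility that persists when any constant number of extra items is available.
It then amplifies this loss through a sequence of types.

\subsection{A packing problem with an additive gap}
\begin{lemma}
\label{lem:pack}
Fix an integer $D \ge 0$.
Given positive integers $q$ and $Z$ and a list of positive integers not exceeding $Z$, all in unary, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\parskip=0pt
\item {\sc Yes}: the list has $q$ disjoint sublists, each of sum $Z$.
\item {\sc No}: every family of disjoint sublists, each of sum $Z$, has at most $q - D - 1$ members.
\end{itemize}
\end{lemma}
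\begin{proof}
We reduce from the strongly NP-hard problem {\sc 3-Partition}~\cite{GJ79}.
Its input is $3\nu$ integers $x_j \in (T/4, T/2)$ of sum $\nu T$, and it asks for $\nu$ disjoint triples, each of sum $T$.

Let $\Lambda = (D+1)\nu T + 1$.
For each $c = 0, \ldots, D$, the list contains a {\em copy} of the input, consisting of the $3\nu$ numbers $x_j + 4^c \Lambda$.
Let $\Sigma$ be the sum of all the copies, $Z = 3\Sigma$ and $q = (D+1)\nu$.
For each $c$, the list also contains $\nu$ {\em tags} equal to $Z - 3 \cdot 4^c \Lambda - T$.
A solution of {\sc 3-Partition}, repeated in every copy, gives $q$ disjoint sublists of sum $Z$.

Conversely, every tag is at least $2\Sigma$, so a sublist of sum $Z$ has exactly one tag, say with index $c$.
Its other numbers sum to $3 \cdot 4^c \Lambda + T$.
Their parts $x_j$ total less than $\Lambda$, and hence total exactly $T$.
So there are three such numbers, and their copies $c_1, c_2, c_3$ satisfy $4^{c_1} + 4^{c_2} + 4^{c_3} = 3 \cdot 4^c$.
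This forces $c_1 = c_2 = c_3 = c$.
If the {\sc 3-Partition} instance has no solution, each copy therefore supports at most $\nu - 1$ disjoint sublists, for a total of at most $q - D - 1$.
\end{proof}

\subsection{Amplifying the gap}
Fix $z \in (1, \gamma)$, and take $d$ and $r_0$ from Lemma~\ref{lem:below}.
Put
\[
r_j = r_0 z^j, \qquad K = \lceil r_d \rceil, \qquad k_0 = 1 + \binom K2.
\]
Thus $k_0$ depends only on $z$.
For fixed integers $h \ge d$ and $e \ge 1$, let $L = \lceil z^h \rceil$.
We construct an instance with $k_0 + h + e$ types.
All values that are not specified below are $0$.

\paragraph{Principals.}
There are $e$ {\em principal} agents, each forming its own type.
Each of them has $L$ items of its own, which it values at $1$ each.
All other types are {\em auxiliary}.
There is also an item $g_0$, to which the auxiliary types may give arbitrary non-negative values.
We call these $eL + 1$ items {\em outer}.

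\paragraph{Levels.}
There are $h$ types called {\em levels}, constructed in the order $j = h, h-1, \ldots, 1$.
Level $j$ has $N_j$ agents and $N_j$ blocks of items.
Here $N_j$ is one more than the total number of outer items and items of levels $j+1, \ldots, h$.
\begin{itemize}
\parskip=0pt
\item For $j > d$, the blocks come from Lemma~\ref{lem:below} with $r = r_j$ and $N = N_j$.
	Level $j$ values their items by $w$, and level $j-i$ values them by $b_i$, for $i = 1, \ldots, d$.
\item For $j \le d$, each block has $K$ items, one of each {\em colour} $1, \ldots, K$.
	Level $j$ values each of them at $1$.
\end{itemize}
In addition, level $h$ values each item of a principal at $2$.

This part of the instance depends only on $z$, $h$ and $e$, so it has constant size.
Let $D$ be the total number of outer items and level items, and take an input of the problem in Lemma~\ref{lem:pack} for this $D$.

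\paragraph{Checkers.}
For each pair of distinct colours, there is a type consisting of $q$ {\em checkers}.
This type has items of its own: one for each number in the list, valued at that number, and $q$ {\em anchors} valued at $2Z$ each.
It also values every item of either of its two colours at $3Z$.

\paragraph{Guards.}
Let $m'$ be the number of items introduced so far.
The last type consists of $2m'+1$ {\em guards}, and there are $2m'+1$ {\em tokens}, which the guards value at $Z$ each.
The guards value the own items of each checker type exactly as that type does.

\begin{lemma}
\label{lem:yes}
In the {\sc Yes} case, there is an EF1 allocation in which every principal has utility $L$ and every other agent has utility at least $1$.
\end{lemma}
\begin{proof}
Give each guard a token, each checker an anchor and a sublist of sum $Z$ from its own type, each level agent a block of its level, and each principal its $L$ items.
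Leave $g_0$ unassigned.
We check the bundles that each agent values positively.

A guard has utility $Z$.
It values another guard's bundle at $Z$, and a checker's bundle at $Z$ after removing the anchor.

A checker has utility $3Z$.
It values a bundle of its own type at $3Z$, and a coloured block at $3Z$ after removing one item.

An agent of level $j$ has utility at least $r_j$.
It does not strongly envy a block of level $j$, since these blocks have equal values if $j \le d$, and have $w^- < r_j$ if $j > d$.
For $1 \le i \le d$ with $d < j+i \le h$, it values a block of level $j+i$ at most $r_{j+i} z^{-i} = r_j$.
If $j = h$, it values a principal's bundle at $2L \le 4z^h \le r_h$.

Finally, a principal values no bundle other than its own.
\end{proof}

\begin{lemma}
\label{lem:no}
In the {\sc No} case, every principal has utility at most $1$ in every EF1 allocation.
\end{lemma}
\begin{proof}
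Fix an EF1 allocation.

{\em Step 1: some guard has utility at most $Z$.}
At least $m'+1$ guards hold nothing but tokens.
There are only $2m'+1$ tokens, so one of these guards holds at most one token.

{\em Step 2: every checker type has an agent of utility less than $3Z$.}
Let $u$ be the utility function of the type.
At most $D$ of its agents hold an outer item or a level item.
Consider any other agent of this type whose utility is at least $3Z$, and let $S$ be the set of the type's own items in its bundle.
Then $u(S) \ge 3Z$.
Also $u^-(S) \le Z$, because the guard from Step~1 does not strongly envy this bundle.
So $S$ consists of one anchor and a sublist of sum exactly $Z$.
At most $q - D - 1$ agents of the type hold such a set.
Hence at least one of its $q$ agents has utility less than $3Z$.

{\em Step 3: no bundle contains two coloured items.}
Any two coloured items, of equal or different colours, are both valued at $3Z$ by some checker type.
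By Step~2, an agent of that type would strongly envy a bundle containing both.

{\em Step 4: every level has an agent of utility at most $1$.}
We use induction on the level $j$.
Level $j$ values only its own items, items of higher levels, and outer items.
By the choice of $N_j$, some agent of level $j$ holds no item of the latter two kinds.
Let $S$ be the set of items of level $j$ in its bundle.
If $j \le d$, then $|S| \le 1$ by Step~3.
If $j > d$, then for each $i = 1, \ldots, d$, the induction hypothesis for level $j-i$ and EF1 give $b_i^-(S) \le 1$.
So $S$ is an admissible subset of a blocked system, and $w(S) \le 1$.
In both cases the agent has utility at most $1$.

By Step~4 for level $h$, no bundle contains two items of a principal.
This proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:hard}
For every $\epsilon \in (0,1)$ and every sufficiently large fixed $k$, USW-EF1 with $k$ types and unnormalized functions is NP-hard to approximate within $(\gamma-\epsilon)^k$.
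This holds even if all values are polynomially bounded integers.
\end{theorem}
\begin{proof}
Choose $z$ with $\max\{1, \gamma-\epsilon\} < z < \gamma$.
Use the construction with $e = 1$ and $h = k - k_0 - 1$, and let $g_0$ be worthless.
Multiply the utility function of the principal by $W$, the sum of $u_t(M)$ over the auxiliary types.

By Lemmas~\ref{lem:yes} and~\ref{lem:no}, $OPT \ge LW$ in the {\sc Yes} case and $OPT \le 2W$ in the {\sc No} case.
The ratio $L/2 \ge \frac 12 z^{k-k_0-1}$ exceeds $(\gamma-\epsilon)^k$ for large $k$.
The input in Lemma~\ref{lem:pack} is unary and the levels have constant size.
So the values are polynomially bounded after clearing a constant common denominator.
\end{proof}

\section{Normalized functions and other variants}
\subsection{Normalized functions}
The ratio $2$ for two normalized functions in \cite{MCC25} comes from the inequalities $SOL \ge 1$ and $OPT \le 2$.
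The same comparison gives the ratio $k$ for $k$ types, if one uses the iterated matching algorithm of Brustle et al.~\cite{BDN20}.
The new part of the next theorem is that this is almost the best possible.

\begin{theorem}
\label{thm:norm}
USW-EF1 with $k$ types and normalized functions has a $k$-approximation algorithm.
There is an absolute constant $c$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate within $k - c \log k$.
\end{theorem}
\begin{proof}
Add worthless items until $n$ divides the number of items.
In each round, give one remaining item to each agent, according to a matching of maximum total utility.
Every agent weakly prefers its item of one round to all items of the next round, since otherwise the matching could be improved.
Hence no agent envies another bundle once its first item is removed.
The allocation is thus EF1, and it remains so when the added items are deleted.

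If $S$ is the set of items assigned in a round, then the matching is at least as good as a uniformly random assignment of $S$.
Its utility is therefore at least $\frac 1n \sum_i u_{t(i)}(S)$.
Summing over the rounds gives $SOL \ge 1$, while $OPT \le \sum_t u_t(M) = k$.

For the lower bound, use the construction of Section~4 with $z = 1.3$, $h = \lceil 2\log_z k \rceil$ and $e = k - k_0 - h$.
Then $L \ge k^2$.
Divide the utility function of every principal by $L$.
Scale every auxiliary function so that $u_t(M \setminus g_0) = 1/k^2$, and set $u_t(g_0) = 1 - 1/k^2$.
The instance is now normalized.

In the {\sc Yes} case, $OPT \ge e$.
In the {\sc No} case, the item $g_0$ contributes at most $1$ to the welfare, the other items of the auxiliary agents contribute at most $1/k$, and the principals contribute at most $e/L \le 1/k$.
The gap is at least $e/(1 + 2/k) > e - 2 = k - O(\log k)$.
\end{proof}

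\subsection{Other welfare functions}
For $p \ne 0$, the {\em $p$-mean welfare} of the utilities $v_1, \ldots, v_n$ is $(\frac 1n \sum_i v_i^p)^{1/p}$.
It is taken to be $0$ if $p < 0$ and some $v_i = 0$.
For $p = -\infty$ it is the {\em egalitarian welfare} $\min_i v_i$.

\begin{theorem}
\label{thm:pmean}
Fix $p \in [-\infty, 1] \setminus \{0\}$ and $\epsilon \in (0,1)$, and consider maximizing the $p$-mean welfare among EF1 allocations with $k$ unnormalized additive functions.
There is an $O((\gamma+\epsilon)^k)$-approximation algorithm for every fixed $k$, with a hidden constant depending on $p$ and $\epsilon$.
The ratio $(\gamma-\epsilon)^k$ is NP-hard to achieve for every sufficiently large fixed $k$.
\end{theorem}
\begin{proof}
The $p$-mean is symmetric, monotone and homogeneous, and the guarantees in Lemmas~\ref{lem:plan} and~\ref{lem:alloc} hold agent by agent.
So it suffices to find a plan, with thresholds in $T_1 \times \cdots \times T_k$, that maximizes the $p$-mean of the promises up to a constant factor.
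In the dynamic program of Lemma~\ref{lem:plan}, we maximize $\sum_t \sum_{g \in H_t} u_t(g)^p$ for each signature if $p > 0$, and minimize it if $p < 0$.
For $p = -\infty$, we maximize the least promise to a heavy agent.
Computing the powers up to a constant factor loses only a constant factor.

For the lower bound, change the multiplier $W$ in the proof of Theorem~\ref{thm:hard}.
If $p > 0$, choose $W$ so large that $W^p \ge n\, u_t(M)^p$ for every auxiliary type $t$.
Then the optimal $\sum_i v_i^p$ is at least $(LW)^p$ in the {\sc Yes} case and at most $2W^p$ in the {\sc No} case.

If $-\infty < p < 0$, choose $W > 0$ so small that $(LW)^p \ge n$.
The auxiliary agents have utility at least $1$ in Lemma~\ref{lem:yes}.
So the optimal $\sum_i v_i^p$ is at most $2(LW)^p$ in the {\sc Yes} case and at least $W^p$ in the {\sc No} case.

For both signs of $p$, the gap is at least $2^{-1/|p|} L$.
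For $p = -\infty$, the choice $W = 1/L$ gives the gap $L$.
\end{proof}

The excluded value $p = 0$ corresponds to the Nash welfare, which behaves differently.
An allocation of maximum Nash welfare can be chosen to be EF1~\cite{CKM19},
and any allocation can be made EF1 in polynomial time while losing a factor of at most $e^{2/e} \approx 2.08$ in Nash welfare~\cite{BS24}.

\subsection{Additivity is necessary}
A utility function is {\em budget-additive} if it is the minimum of an additive function and a constant.
Such functions are monotone and submodular.
As usual, an agent strongly envies a non-empty bundle if it still envies the bundle after the removal of any one item.

\begin{theorem}
\label{thm:budget}
With three unnormalized types, two additive and one budget-additive, USW-EF1 is NP-hard to approximate within any constant.
\end{theorem}
\begin{proof}
Fix any integer $L \ge 3$, and apply Lemma~\ref{lem:pack} with $D = L$.
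From the construction of Section~4, keep only one principal with its $L$ items, one checker type with its own items, and the guards with their tokens.
The checkers now value each item of the principal at $3Z$, and their utility is capped at $3Z$.

In the {\sc Yes} case, every checker reaches the cap in the allocation of Lemma~\ref{lem:yes}.
So this allocation is EF1, and the principal receives $L$ items.
In the {\sc No} case, Steps~1 and~2 of Lemma~\ref{lem:no} give a checker of utility less than $3Z$.
So the principal holds at most one of its items.
Scaling its utility by a sufficiently large factor gives a gap of at least $L/2$.
\end{proof}

\section{Conclusion}
We showed that every fixed number $k$ of additive types admits a constant approximation ratio for USW-EF1, however many agents there are.
Unless P $=$ NP, the best such ratio is $\gamma^{k+o(k)}$ for unnormalized functions, and lies between $k - O(\log k)$ and $k$ for normalized functions.

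Several questions remain.
The exact value of $\gamma \in (1.3, 1.5]$ is now a purely combinatorial problem about Definition~\ref{def:system}.
The hidden constant in Theorem~\ref{thm:alg} is large, so the theorem does not improve the ratios of \cite{MCC25} for three agents, and the best ratio for three types is open.
It would also be interesting to know whether a ratio $2^{O(k)}$ is achievable in time $f(k)$ times a polynomial of fixed degree,
and whether the ratio $k$ for normalized functions can be improved by an additive $\Omega(\log k)$.

\end{document}
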